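# One-way Diffusion: Sharp Worst-case Mixing of Multi-hop Attention on Random Sparse Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention diffusion enlarges the receptive field of a sparse Transformer by applying powers of the attention matrix. Its speed has been justified by the mixing of the uniform random walk on an expander. However, the walk that is actually run has weights chosen by the input, and on undirected regular graphs of fixed degree a constant logit range already allows polynomially slow mixing. We determine what happens when the edges point one way.

Fix $d\ge2$, let the pattern be a union of $d$ random permutations of $n$ tokens, and let the logits in each row be arbitrary within a range $\Delta$. With high probability, the worst-case mixing time $T$ is $\Theta(\log n)$ for every constant $\Delta$. When $e^\Delta/\Delta\gg\log\log n$ and $e^\Delta\ll\log n$, it is doubly exponential in $\Delta$:
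$$\log T\sim\frac{\pi^2}{6}\cdot\frac{\log d}{d-1}\cdot\frac{e^\Delta}{\Delta}.$$
For $\Delta=a\log\log n$ with $0<a<2$, it equals $n^{\max(a-1,0)+o(1)}$. The upper bounds allow a new matrix at every hop. The lower bounds use a single matrix and extend to every regular expander of fixed degree, with the same polynomial exponent and an expansion-dependent constant in the doubly exponential range. All results are asymptotic and concern patterns without global tokens.

## 1 Introduction

Sparse Transformers restrict attention to the edges of a fixed graph. Diffuser (Feng et al. 2022) reconnects distant tokens by replacing the sparse attention matrix $A$ with $\sum_k\theta_kA^k$. Its authors support fast propagation with their Theorem 3: on a regular graph whose nontrivial normalized eigenvalues have modulus at most $\beta$, the uniform walk is within $\sqrt n\,\beta^t$ of equilibrium after $t$ hops. Three issues arise in carrying this guarantee over to attention.

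**Input-dependent weights.** The uniform walk describes only equal logits. A guarantee for all inputs must allow the logits to depend on the graph. Results for weights placed at random do not cover this case.

**Fragility of undirected patterns.** On every connected undirected $d$-regular graph, with $d$ fixed, a logit range of $\log(2d)$ allows polynomial mixing time (Olesker-Taylor, Sauerwald, and Sylvester 2024). The walk is pulled toward one of two distant vertices, and each wrong step can be undone along the same edge.

**Direction of the random edges.** In Diffuser's random attention, each token selects its own targets. These edges point one way, so a wrong step usually cannot be undone quickly. The undirected construction therefore does not say how robust such a pattern is.

**Present work.** We study the regular version of this pattern, a union of $d$ random permutations with $d$ fixed. We prove that it mixes in $O(\log n)$ hops for every constant logit range. Polynomial slowdown begins at $\Delta=(1+o(1))\log\log n$, and we find its exact exponent for $\Delta=a\log\log n$ with $a<2$. No regular expander of fixed degree has a smaller exponent. Well below that threshold, the mixing time has a term that is doubly exponential in $\Delta$, whose leading constant we also determine.

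The lower bound builds two nearly disjoint stationary distributions out of many random attempts to merge walkers. The upper bound shows that walkers cannot be merged faster, using a fractional orientation of small subgraphs.

## 2 Related Work

**Sparse attention and diffusion.** BigBird (Zaheer et al. 2020) motivates random attention by expansion. MAGNA (Wang et al. 2021) and Diffuser apply personalized PageRank (PPR) to attention weights. Forde (2026) gives expander mixing bounds for attention masks with equal scores.

**Reweighted walks.** The closest work is that of Olesker-Taylor, Sauerwald, and Sylvester (2024), which builds on the biased walks of Azar et al. (1996). They consider reversible chains on an undirected regular graph of bounded degree and constant spectral gap $\gamma$. The gap stays constant if adjacent edge weights differ by a factor of at most $1+\gamma/32$, and it can be polynomially small at factor $2d$. For random directed patterns, our upper bound allows any constant factor, needs no reversibility, and permits time-varying weights.

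Bordenave, Caputo, and Salez (2018, 2019) determine mixing times on random digraphs with uniform or randomly placed weights. Doron et al. (2023) show that adversarial walks on lossless expanders accumulate entropy. The first step of our upper bound is in that spirit, but keeps the degree fixed while the entropy per step tends to zero.

**Proof tools.** We use the orientation criterion of Hakimi (1965), correlated sampling with exponential clocks (see Li and El Gamal 2018), the conversion of occupation measures into stationary policies (Derman 1970), and drift and minorization (Meyn and Tweedie 1993). The integral that produces $\pi^2/6$ also appears in bootstrap percolation (Holroyd 2003).

## 3 Attention Diffusion with Bounded Logits

### 3.1 Preliminaries

**Attention matrices.** A *pattern* $G$ is a directed multigraph on $V=[n]$ with all in-degrees and out-degrees equal to a fixed $d\ge2$. Loops are allowed. Let $P$ be its uniform walk matrix and let $J$ have all entries $1/n$. Logarithms without a base are natural.

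Put $R=e^\Delta$. A stochastic matrix $A$ is *admissible* if it arises from edge probabilities satisfying $p(e)\le R\,p(e')$ whenever $e,e'$ leave the same vertex. These are exactly the softmax matrices with logit range at most $\Delta$ in each row. The admissible rows form a convex set, and
$$p(e)\le1-\varepsilon,\qquad A\ge P/R,\qquad\text{where }\ \varepsilon=\frac{d-1}{R+d-1}.\tag{1}$$

Every admissible matrix is realized by queries and keys of dimension $d^2$. First average the probabilities of parallel edges. Then color the tokens greedily so that distinct out-neighbors of any token get distinct colors. Use one-hot colors as keys, and let each query list its logits.

**Mixing time.** For a stochastic matrix $M$, let $\delta(M)$ be the largest total variation distance between two of its rows. Define
$$T(G,\Delta)=\min\{t:\delta(A^t)\le\tfrac12\text{ for all admissible }A\}.$$
Define $T^*(G,\Delta)$ in the same way, using all products $A_1\cdots A_t$ of admissible matrices. Clearly $T\le T^*$.

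### 3.2 Sparse Patterns

**Definition 1.** A pattern is a *$(C,\beta)$-expander*, where $0<\beta<1$, if $\|P^k-J\|_2\le C\beta^k$ for all $k\ge1$.

This includes the undirected expanders of Feng et al., with $C=1$. It allows windows and self-attention as long as the pattern is regular.

**Definition 2.** The *random pattern* $G_{n,d}$ has the edges $x\to\sigma_i(x)$, where $\sigma_1,\dots,\sigma_d$ are independent uniform permutations of $[n]$.

"With high probability" (w.h.p.) refers to this choice as $n\to\infty$.

## 4 Theoretical Limits of Attention Diffusion

Both bounds are governed by one quantity. For $b>1$, set
$$\Lambda=\min(R,\log n),\qquad\psi(x)=-\log(1-e^{-x}),\qquad B_b=\frac{\log b}{\log\Lambda}\int_0^{\log_bn}\psi(\varepsilon u)\,du,$$
and write $B=B_d$. The function $\psi$ is decreasing, $\int_0^\infty\psi=\pi^2/6$, and $\varepsilon\Lambda\le d$. Therefore
$$\psi\Big(\frac d{\log b}\Big)\frac{\Lambda}{\log\Lambda}\le B_b\le\frac{\pi^2\log b}{6\,\varepsilon\log\Lambda}.\tag{2}$$

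The intuition is as follows. Walkers scattered over a $d^{-u}$ fraction of the tokens need about $u$ planned steps to merge. A walker leaves its plan during those steps with probability about $e^{-\psi(\varepsilon u)}$. It can do so at roughly $\Lambda$ different times, so each departure reduces $u$ by about $\log_d\Lambda$. Thus $e^{-B}$ estimates the probability of departing often enough to spread over all tokens.

### 4.1 Lower Bound for Every Expander

**Theorem 1.** Fix $d,C,\beta$ and $\eta>0$, and let $b=\beta^{-2}$. There is $R_0$ with the following property. For every $(C,\beta)$-expander of degree $d$ and every $R$ with $R_0\le R\le(\log n)^2/R_0$, some admissible $A$ satisfies
$$\delta\Big(\sum_{k\ge0}\theta_kA^k\Big)\ge1-\Big(1+\sum_kk\theta_k\Big)e^{-(1-\eta)B_b}$$
for all $\theta_k\ge0$ with $\sum_k\theta_k=1$.

For PPR with teleport probability $\alpha$, the right side is $1-e^{-(1-\eta)B_b}/\alpha$. The obstruction therefore remains even with infinitely many diffusion steps, unless $\alpha$ is correspondingly small. The proof is in Appendix B.

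### 4.2 Upper Bound for Random Patterns

**Theorem 2.** Fix $d\ge2$ and $\eta>0$. There is $R_0$ such that w.h.p. the following holds on $G_{n,d}$. For all $R_0\le R\le(\log n)^2$, all $t$, and all admissible $A_1,\dots,A_t$,
$$\delta(A_1\cdots A_t)\le2\exp\!\big(-(t-3R^3\log n)\,e^{-(1+\eta)B}\big).$$

The matrices may be chosen after seeing the graph. The proof is in Appendix C.

### 4.3 Worst-case Mixing Time

**Theorem 3.** Fix $d\ge2$ and $\eta>0$. There is $R_0$ such that w.h.p. $G_{n,d}$ satisfies
$$e^{(1-\eta)B}\le T\le T^*\le3R^3\log n+e^{(1+\eta)B}\tag{3}$$
for all $R_0\le R\le(\log n)^2/R_0$. Moreover, the following hold in probability, for both $T$ and $T^*$.

1. If $\Delta$ is constant, then $T=\Theta(\log n)$.
2. If $\Delta\to\infty$, $e^\Delta/\Delta\gg\log\log n$ and $e^\Delta\ll\log n$, then
$$\log T=(1+o(1))\,\frac{\pi^2\log d}{6(d-1)}\cdot\frac{e^\Delta}{\Delta}.$$
3. If $\Delta=a\log\log n$ with fixed $0<a<2$, then $T=n^{\max(a-1,0)+o(1)}$.

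For fixed $C,\beta$, the lower bound in item 3 holds for every $(C,\beta)$-expander of degree $d$. So does the lower bound in item 2, with $\log d$ replaced by $2\log(1/\beta)$.

The proof is in Appendix D.

## 5 Conclusion

One-way random attention of fixed degree keeps logarithmic mixing under every constant logit range, which no undirected regular pattern of fixed degree does. The price is a term doubly exponential in that range, and every regular expander of fixed degree must pay such a term. We have not proved the upper bound in the presence of a local window, determined the exponent for $a>2$, or decided whether another pattern improves the constant in item 2.

# Appendix

## A Sparse Pattern Analysis

### A.1 Spectral Analysis

**Lemma 4.** For every $\beta\in(d^{-1/2},1)$ there is $C$ such that $G_{n,d}$ is w.h.p. a $(C,\beta)$-expander.

**Proof.** We use two published results.

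- Take a fixed polynomial in independent uniform permutation matrices and their inverses. Its norm on $\mathbf1^\perp$ converges in probability to its norm in the regular representation of the free group (Bordenave and Collins 2019).
- In that representation, a linear combination of reduced words of length $k$ has norm at most $k+1$ times the $\ell^2$ norm of its coefficients (Haagerup 1979).

Hence $\|P^k-J\|_2\le(k+1)d^{-k/2}+o(1)$ for fixed $k$. For a large constant $k_0$ this gives $\|P^{k_0}-J\|_2\le\beta^{k_0}$ w.h.p. Since $P^k-J=(P-J)^k$ and $\|P-J\|_2\le1$, we may take $C=\beta^{-k_0}$. ∎

### A.2 Sparsity Analysis

For a digraph $F$ with $v(F)$ vertices and $e(F)$ edges, define its excess and branching by
$$\operatorname{ex}(F)=e(F)-v(F),\qquad\operatorname{br}(F)=\sum_x(\operatorname{outdeg}_F(x)-1)_+.$$
The number of sinks of $F$ is $\operatorname{br}(F)-\operatorname{ex}(F)$.

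**Lemma 5.** For every $\eta>0$ there is $C_1$ such that w.h.p. every nonempty subgraph $F$ of $G_{n,d}$ with $v(F)\le n/C_1$ satisfies
$$\operatorname{ex}(F)\log\frac n{v(F)}\le(1+\eta)\,v(F)\log d+C_1\operatorname{br}(F).\tag{4}$$

**Proof.** Deleting a vertex of total degree at most one preserves a violation of (4). So we need only consider $F$ of minimum total degree at least two. Write $v=v(F)$, $k=\operatorname{ex}(F)\ge1$ and $z=\operatorname{br}(F)$. Then $k\le z$, and $F$ has at most $z$ sinks and at most $z$ sources.

Fix a small $\lambda\in(0,1/2)$ and assume $v\le\lambda n$. We count the candidates for $F$.

- There are at most $n^v/v!$ vertex sets.
- Each vertex chooses a subset of $[d]$ as its outgoing labels. At most $2z$ of these subsets are not singletons, which leaves at most $\lambda^{-2z}(d+2^d\lambda)^v$ choices.
- The in-degrees satisfy $\sum_x|\operatorname{indeg}(x)-1|\le3z$, which leaves at most $\lambda^{-3z}(1+3\lambda)^v$ sequences.
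- Given these data, the heads of the edges can be assigned in at most $(v+k)!\le v!\,(dv)^k$ ways.

Each candidate is present with probability at most $(n-v)^{-v-k}$. For $\lambda$ small enough, the expected number present is therefore at most
$$(v/n)^k\,d^{(1+\eta/3)v}\,C_2^z,\qquad C_2=2d\lambda^{-5}.$$

Define $c>0$ by $(1-c)(1+\eta)=1+2\eta/3$, and take $C_1\ge1/\lambda$ with $e^{(1-c)C_1}\ge C_2$. If $(v,k,z)$ violates (4), then $(v/n)^{(1-c)k}\le d^{-(1+2\eta/3)v}C_2^{-z}$. The expectation is then at most $(v/n)^cd^{-\eta v/3}$. Summing over $k,z\le dv$ and over $v$ gives $O(n^{-c})$. ∎

Time-varying weights require a version of (4) in the *space-time graph*. Its vertices are the pairs $(x,t)$ with $0\le t\le\Lambda^2$. It has an edge $(x,t)\to(y,t+1)$ for each edge $x\to y$ of $G$.

**Lemma 6.** Suppose $G$ satisfies the conclusion of Lemma 5 with $\eta\le1/10$, and let $\Lambda$ be sufficiently large in terms of $d,\eta,C_1$. If $u\ge\sqrt\Lambda$ and $F$ is a space-time subgraph with $v(F)\le nd^{-(1-\eta/4)u}$, then
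$$\operatorname{ex}(F)\le\frac{1+2\eta}{u}\,v(F)+\frac{\log^2\Lambda}{u}\operatorname{br}(F).$$

**Proof.** We may assume $\operatorname{ex}(F)>0$, so $F$ has at most $\operatorname{br}(F)$ sinks. Let $r(x)$ and $r(e)$ count the copies in $F$ of a vertex and of an edge of $G$. The vertices and edges with $r\ge j$ form a subgraph $F_j$ of $G$. We have $\sum_{j\ge1}v(F_j)=v(F)$ and $\sum_{j\ge1}\operatorname{ex}(F_j)=\operatorname{ex}(F)$.

Let $r^+(x)$ and $r^{\max}(x)$ be the sum and the maximum of $r(e)$ over edges leaving $x$. Put
$$Y=\sum_j\operatorname{ex}(F_j)_+,\qquad Z=\sum_j\operatorname{br}(F_j)=\sum_x\big(r^+(x)-r^{\max}(x)\big).$$
Applying (4) to each $F_j$ gives
$$Y\le(1+\tfrac32\eta)\,v(F)/u+O(Z/u).\tag{5}$$

To bound $Z$, let $\phi(j)=j\log(\Lambda^3/j)$, with $\phi(0)=0$. For $j\le d(\Lambda^2+1)$, its increments lie in $[0,3\log\Lambda]$. Hence
$$\sum_e\phi(r(e))-\sum_x\phi(r(x))=\sum_j\big(\phi(j)-\phi(j-1)\big)\operatorname{ex}(F_j)\le3Y\log\Lambda.$$
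On the other hand, at each $x$,
$$\sum_{e\text{ leaving }x}\phi(r(e))-\phi(r^+(x))=\sum_{e\text{ leaving }x}r(e)\log\frac{r^+(x)}{r(e)}\ge r^+(x)-r^{\max}(x).$$
Also $\phi(r^+(x))-\phi(r(x))\ge-3(r(x)-r^+(x))_+\log\Lambda$, and $\sum_x(r(x)-r^+(x))_+$ is at most the number of sinks of $F$.

Together these give $Z\le3(Y+\operatorname{br}(F))\log\Lambda$. Substitute this into (5), and use $\log\Lambda=o(u)$ and $\operatorname{ex}(F)\le Y$. ∎

### A.3 Counting Walks in Sparse Subgraphs

**Lemma 7.** Let $H$ be a finite digraph with vertex weights $\sigma(x)\ge0$. Suppose $\operatorname{ex}(F)\le\sum_{x\in F}\sigma(x)$ for every subgraph $F$. Then each edge can be given a *debt* $\kappa(e)\in[0,1]$ with the following properties.

(a) The edges leaving $x$ have total debt at most $1+\sigma(x)$. If $e$ enters $x$, their total debt is at most $\kappa(e)+\sigma(x)$.

(b) For $0<\eta\le1$, call $e$ *$\eta$-light* if $\kappa(e)\le1-\eta$. Fix numbers $s_1,\dots,s_t\ge0$. Consider walks of $t$ $\eta$-light edges in which the head of the $i$-th edge has weight at most $s_i$. At most $\eta^{-1}\exp(\sum_is_i/\eta)$ such walks end at any given vertex.

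**Proof.** Every edge set $E'$ has size at most $\sum(1+\sigma(x))$, summed over its endpoints. By max-flow min-cut, each edge can be split into a share $\kappa(e)$ for its tail and a share $a(e)=1-\kappa(e)$ for its head, so that
$$\sum_{e\text{ entering }x}a(e)+\sum_{e\text{ leaving }x}\kappa(e)\le1+\sigma(x).$$
This proves (a).

If a light edge $e'$ leaves $x$, the same inequality gives
$$\sum_{e\text{ entering }x}a(e)\le a(e')+\sigma(x)\le a(e')\,(1+\sigma(x)/\eta).$$
By induction on $t$, at most $\eta^{-1}a(e')\prod_{i<t}(1+s_i/\eta)$ of the walks end with the edge $e'$. Summing over edges entering the final vertex proves (b). ∎

## B Proof of Theorem 1

Fix $\eta<1/2$. It suffices to prove the theorem with $O(\eta)$ in place of $\eta$. Here $o(\cdot)$ refers to $R_0\to\infty$, which forces $\Lambda\to\infty$ and $R/\Lambda^2\to0$.

We first dispose of very large $n$. Let $t=\lfloor\frac13\log_dn\rfloor$. An out-ball of radius $t$ meets the radius-$t$ out-balls of at most $4d^{2t}<n$ vertices, so two such balls are disjoint. By Markov's inequality, every admissible $A$ satisfies
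$$\delta\Big(\sum_k\theta_kA^k\Big)\ge1-\frac{6\sum_kk\theta_k}{\log_dn}.\tag{6}$$
This proves the theorem if $\log_dn\ge6e^{B_b}$. Otherwise $\log\log n=o(\Lambda)$: this follows from (2) when $\Lambda=R$, and is immediate when $\Lambda=\log n$. We assume it from now on.

**Parameters.** Choose a constant $X\ge1$ with $\int_X^\infty\psi\le\eta\int_0^X\psi$. Let $\bar q=1-e^{-2X}$, and choose a constant integer $m$ such that
$$\rho:=\bar q^{\,\eta}+\bar q^{\,(1-\eta)m}<1.$$
Set
$$k_*=\lfloor\min(\log_bn,\,X/\varepsilon)\rfloor=\Theta(\Lambda),\qquad\Gamma=4dk_*,\qquad g=\log_b\Gamma,$$
$$r=\log_b\big(12(1+C^2)\log n\big)=o(\Lambda),\qquad k_j=\lceil(j+m)g+r\rceil.$$
Let $M$ be the largest integer with $k_M\le k_*$. We use *levels* $j\in\{0,\dots,M\}$ and *colors* $c\in\mathbb Z/(M+1)$.

### Step 1: Random plans with few endpoints

For $y\in V$ and $k=k_j$, expansion gives
$$\|P^k(y,\cdot)\|_2^2\le1/n+C^2b^{-k}\le(1+C^2)b^{-k}.$$
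Condition the distribution $P^k(y,\cdot)$ on the vertices whose probability is at most $2\|P^k(y,\cdot)\|_2^2$. They carry at least half the mass. The resulting law $Q_{j,y}$ satisfies
$$Q_{j,y}\le2P^{k_j}(y,\cdot),\qquad\|Q_{j,y}\|_\infty\le4(1+C^2)b^{-k_j}.$$

Independently for each color $c$, draw independent mean-one exponentials $(E^c_v)_{v\in V}$. The *plan* $(j,c,y)$ is a uniformly chosen walk of length $k_j$ from $y$ to the vertex $v$ minimizing $E^c_v/Q_{j,y}(v)$.

This minimizer has law $Q_{j,y}$, so the law of a plan is at most twice the law of the uniform walk from $y$. The minimum is a mean-one exponential. With probability $1-o(1)$, all these minima are at most $3\log n$. Call this event $\mathcal E$. On $\mathcal E$, the endpoint $v$ of every plan $(j,c,y)$ satisfies
$$E^c_v\le\Gamma^{-(j+m)}.\tag{7}$$

Put $S_{0,c}=V$ and $S_{M+1,c}=\emptyset$. For $j=M,\dots,1$, let $S_{j,c}$ consist of

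- all $v$ with $E_v^{c-1}\le\Gamma^{-j}$, and
- all out-neighbors of nonfinal vertices of the plans $(j+1,c-1,y)$ with $y\in S_{j+1,c-1}$.

The set $S_{j,c}$ depends only on the $M$ colors preceding $c$, so it is independent of the plans of color $c$. Because $P$ is doubly stochastic, downward induction gives
$$\Pr[x\in S_{j,c}]\le\Gamma^{-j}+2dk_*\cdot2\Gamma^{-j-1}=2\Gamma^{-j}.$$
Let $V_j$ be the set of nonfinal vertices of all plans $(i,c,y)$ with $i\ge j$ and $y\in S_{i,c}$. Then $V_0=V$, and the same reasoning gives
$$\Pr[x\in V_j]\le8(M+1)k_*\Gamma^{-j}\qquad\text{for every }x.\tag{8}$$

### Step 2: A concentrated stationary distribution

Fix an outcome in $\mathcal E$. Consider a walker that remembers a plan $(j,c,y)$, with $y\in S_{j,c}$, and its position along that plan. It takes the planned edge with probability $1-\varepsilon$ and each other edge with probability $\varepsilon/(d-1)$. These probabilities have ratio $R$.

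After a deviation, the walker starts a new plan at level $\max(j-1,0)$. After completing its plan, it starts a new one at level $\min(j+m,M)$. In both cases the new plan has color $c+1$ and begins at the current vertex. By (7) and the definition of $S_{j,c}$, this defines a Markov chain on a finite state space. Take any stationary law of this chain.

A plan at level $j$ fails with probability $q_j=1-(1-\varepsilon)^{k_j}$, and
$$q_j\le e^{-\psi((1+\eta)\varepsilon k_j)}\le\bar q.$$
Let $h(j)=\prod_{i=1}^jq_i^{1-\eta}$, with $h(0)=1$. If $j'$ is the level of the next plan, then
$$\mathbb E[h(j')\mid j]\le\rho\,h(j)+h(M).$$
Indeed, failure contributes at most $\bar q^{\,\eta}h(j)$, and success contributes at most $\bar q^{\,(1-\eta)m}h(j)+h(M)$.

The stationary law conditioned on starting a plan is stationary for the chain observed at such starts. Under this conditioned law, $\mathbb Eh\le h(M)/(1-\rho)$. Each later position on a plan has no more stationary mass than its start. So the total mass of level $j$ is at most
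$$w_j:=\frac{k_*\,h(M)}{(1-\rho)\,h(j)}.\tag{9}$$

Let $\pi_j(x)$ be the mass located at vertex $x$ and level $j$, and let $\pi=\sum_j\pi_j$. At each $x$, average the walker's edge probabilities over its memory states, using the stationary law. Use the uniform row where $\pi(x)=0$. By convexity, the resulting matrix $A^{(1)}$ is admissible, and $\pi A^{(1)}=\pi$.

We need two estimates on $h$. Write $I(x)=\int_0^x\psi(\varepsilon u)\,du$ and $x_0=(m+1)g+r+1=o(\Lambda)$. Since $\psi$ is decreasing,
$$-\log h(M)\ge\frac{1-\eta}{g}\int_{x_0}^{k_*}\psi((1+\eta)\varepsilon u)\,du\ge\frac{1-\eta}g\Big(\frac{I(k_*)}{1+\eta}-I(x_0)\Big).$$
For $0<\lambda\le1$, concavity of $1-e^{-x}$ gives $\psi(\lambda x)\le\psi(x)+\log(1/\lambda)$. Hence $I(\lambda k_*)\le\lambda I(k_*)+\lambda k_*\log(1/\lambda)$. As $I(k_*)\ge k_*\psi(X)$, it follows that $I(x_0)=o(I(k_*))$. By the choice of $X$, and since $g\sim\log_b\Lambda$,
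$$h(M)\le e^{-(1-O(\eta))B_b}.\tag{10}$$

Next, $\varepsilon k_i\le X$ implies $q_i=\Omega(\varepsilon ig)$. Thus $1/(\Gamma q_i)\le y_0/i$ for some $y_0=O(R/(\Lambda\log\Lambda))$. By (2), $y_0=o(B_b)$. Consequently, for all $j\le M$,
$$\Gamma^{-j}/h(j)\le y_0^j/j!\le e^{o(B_b)}.\tag{11}$$

### Step 3: Joining two independent copies

Repeat the construction independently, obtaining $\pi'$, $V'_j$ and $A^{(2)}$. For each $x$,
$$\min(\pi(x),\pi'(x))\le\sum_j\pi_j(x)\mathbf1_{V'_j}(x)+\sum_j\pi'_j(x)\mathbf1_{V_j}(x).$$
To see this, compare the largest $j$ with $x\in V_j$ to the largest $j$ with $x\in V'_j$. If the first is no larger, the first sum equals $\pi(x)$. Otherwise the second sum equals $\pi'(x)$.

Let $\omega=\sum_x\min(\pi(x),\pi'(x))$. Independence and (8)–(11) give
$$\mathbb E[\omega\,\mathbf1_{\mathcal E\cap\mathcal E'}]\le16(M+1)k_*\sum_jw_j\Gamma^{-j}\le e^{-(1-O(\eta))B_b}.$$
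Since $\Pr[\mathcal E\cap\mathcal E']\ge1/2$, some outcome in $\mathcal E\cap\mathcal E'$ has $\omega\le e^{-(1-O(\eta))B_b}$.

Let $A$ use the row of $A^{(1)}$ where $\pi\ge\pi'$, and the row of $A^{(2)}$ elsewhere. Then $A$ is admissible, and
$$\|\pi A-\pi\|_{TV}+\|\pi'A-\pi'\|_{TV}\le\omega.$$
For $A^k$, the corresponding sum is at most $k\omega$. Since $\|\pi-\pi'\|_{TV}=1-\omega$, the images of $\pi$ and $\pi'$ under $\sum_k\theta_kA^k$ are at distance at least $1-(1+\sum_kk\theta_k)\omega$. By convexity, so are two rows of that matrix. ∎

## C Proof of Theorem 2

Fix $\eta\le1/10$. Again it suffices to obtain $O(\eta)$ in place of $\eta$. Assume that $G$ satisfies the conclusions of Lemma 4, with $\beta=0.9$, and of Lemma 5. No further randomness of $G$ is used.

We have $\Lambda\le R\le\Lambda^2$, and $o(\cdot)$ refers to $R_0\to\infty$. For a probability vector $\mu$, write $\mu_t=\mu A_1\cdots A_t$. Trajectories record the edges used, so parallel edges are distinguished.

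### Step 1: Leaving very small sets

Let $\Phi_\mu(z)=\sum_x(\mu(x)-z)_+$, $\gamma=R^{-4}$ and $t_1=\lceil R^3\rceil$.

**Lemma 8.** There is $z_0$ with $1\le nz_0\le e^{O(R\Delta^2)}$ such that
$$N(\mu):=\max\Big\{1,\ \sup_{z>0}(z/z_0)^\gamma\,\Phi_\mu(z)\Big\}$$
has the following properties. For all $t$, $N(\mu_t)\le eN(\mu)$. For $t\ge t_1\big(1+2\gamma^{-1}(1+\log N(\mu))\big)$, $N(\mu_t)=1$.

**Proof.** Admissible matrices have column sums at most $d$, so
$$\Phi_{\mu_t}(z)\le\Phi_\mu(z/d^t).\tag{12}$$
Put $t_0=2\lceil R\Delta^2\rceil$ and $\sigma=1/(4t_0)$. By (4) and $\operatorname{br}(F)\le d\,v(F)$, there is a constant $C_0$ such that $\operatorname{ex}(F)\le\sigma v(F)$ whenever $v(F)\le ne^{-C_0t_0}$. Define
$$z_0=4(t_1+1)^2d^{t_0+1}e^{C_0t_0}/n.$$

Fix $z\ge z_0$, and set
$$\zeta=\frac z{4(t_1+1)d^{t_0+1}},\qquad U=\{x:\mu_t(x)>\zeta\text{ for some }0\le t\le t_1\}.$$
Then $|U|\le(t_1+1)/\zeta\le ne^{-C_0t_0}$. Apply Lemma 7 to $G[U]$ with constant weight $\sigma$. Call a trajectory of length $t_1$ *bad* if it contains $t_0$ consecutive edges of $G[U]$, the last of which has debt above $1/2$.

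*Bad trajectories.* At each vertex, mark an outgoing edge of $G[U]$ of largest debt, if there is one. By Lemma 7(a), a step in $G[U]$ changes the current debt $\kappa$ to at most $\kappa+\sigma$. An unmarked step changes it to at most $(\kappa+\sigma)/2$. Starting from the value $1$, any $t_0$ steps that include two unmarked ones end with debt at most $1/4+t_0\sigma=1/2$.

A bad stretch must therefore use only marked edges in one of its two halves. By (1), its probability from a given start is at most $2(1-\varepsilon)^{t_0/2}\le2e^{-\Delta^2/2}$. The total bad mass is at most $2e^{-\Delta^2/2}\sum_{t\le t_1}\mu_t(U)$. Moreover,
$$\mu_t(U)\le\zeta|U|+\Phi_{\mu_t}(\zeta),\qquad\zeta|U|\le2\sum_{s\le t_1}\Phi_{\mu_s}(\zeta/2).$$
By (12), the bad mass is at most $\xi\,\Phi_\mu(ze^{-R^4})$, where $\xi=O(R^6e^{-\Delta^2/2})=o(\gamma)$.

*Other trajectories.* Fix an endpoint $y$. By Lemma 7(b) and (1), the walks of $k$ $\frac12$-light edges ending at $y$ have total transition weight at most
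$$2e^{2\sigma k}(1-\varepsilon)^k\le2e^{-\varepsilon k/2}.$$
Consider first the non-bad trajectories that stay in $U$, started from the measure $\min(\mu,2z)$. All their edges after the first $t_0$ are light. Their mass at $y$ is at most
$$4z\,d^{t_0}e^{-\varepsilon(t_1-t_0)/2}\le z/2.$$
Next consider the non-bad trajectories that visit $V\setminus U$, and split them at their last such visit. The mass at that vertex and time is at most $\zeta$. All but the first $t_0+1$ subsequent edges are light. Their mass at $y$ is thus at most $2(t_1+1)d^{t_0+1}\zeta=z/2$.

The initial mass omitted from $\min(\mu,2z)$ is $\Phi_\mu(2z)$. We have shown that
$$\Phi_{\mu_{t_1}}(z)\le\Phi_\mu(2z)+\xi\,\Phi_\mu(ze^{-R^4})\qquad(z\ge z_0).$$
Since $2^{-\gamma}+e\xi\le1-\gamma/2$, this gives
$$N(\mu_{t_1})\le\max\{1,(1-\gamma/2)N(\mu)\}.$$
By (12), fewer than $t_1$ steps multiply $N$ by at most $d^{\gamma t_1}\le e$. Apply this to the first $t\bmod t_1$ steps, and iterate the preceding bound over the rest. ∎

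### Step 2: Spreading at the optimal cost

Say that a probability vector has *depth at most $u$* if all its entries are at most $d^u/n$. Set
$$u_0=\min(\log_dn,\ \Lambda\log^3\Lambda),\qquad u_*=\Lambda/\log^3\Lambda,$$
$$m=\lfloor\Lambda^{\eta/3}\rfloor,\qquad g=(1-2\eta)\,m\log_d\Lambda.$$

**Lemma 9.** Let $u_*\le u\le u_0$, and let $\mu,\mu'$ have depth at most $u$. For every admissible sequence, there are a time $t\le\Lambda^2$ and probability vectors $\nu,\nu'$ of depth at most $u-g$ such that
$$\mu_t\ge w\nu,\qquad\mu'_t\ge w\nu',\qquad w=\Lambda^{-5}e^{-m\psi((1-6\eta)\varepsilon u)}.$$

**Proof.**

*A representation of the walks.* Let $s=\lfloor nd^{-u}\rfloor\ge nd^{-u}/2$. Both initial laws are mixtures of uniform laws on sets of size $s$. Sample such sets $S,S'$, and then a uniform starting point in each.

For $\varepsilon<1/2$, the extreme points of the set of probability vectors with entries at most $1-\varepsilon$ are the permutations of $(1-\varepsilon,\varepsilon,0,\dots,0)$. So, independently for each vertex and time, we can sample two distinct outgoing edges, called *main* and *side*, such that taking the side edge with probability $\varepsilon$ reproduces the given row on average.

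Let the two walkers take side edges at the same times, chosen by independent coins of bias $\varepsilon$. Each walker has its correct marginal law. Let $\tau=(\tau_0,\dots,\tau_m)$ list the waiting times for the first $m+1$ side steps, and write $|\tau|=\sum_j\tau_j$. The true probability of $\tau$ is $\prod_j\varepsilon(1-\varepsilon)^{\tau_j-1}$.

*A change of law.* Put $K=\lceil16/\eta\rceil$ and $D=\lfloor\Lambda^{1-\eta}\rfloor$. Let $L$ be the largest multiple of $D$ not exceeding $(1-5\eta)u$, so that $L\ge(1-6\eta)u$. Let $q=1-(1-\varepsilon)^L$.

Define a law $\mathbb Q$ by changing only the waiting times, which remain independent. The time $\tau_0$ is uniform on $[K]$. For $j\ge1$, the time $\tau_j$ is uniform on $c_j+[D]$, where
$$\mathbb Q(c_j=c)=(1-\varepsilon)^c\big(1-(1-\varepsilon)^D\big)/q,\qquad c\in\{0,D,\dots,L-D\}.$$
Under $\mathbb Q$ we have $|\tau|\le K+mL\le\Lambda^2$. Using $1-(1-\varepsilon)^D\le\varepsilon D$ and $\varepsilon mD=o(1)$, we get
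$$\Pr(\tau)\ge\varepsilon q^m(1-\varepsilon)^{K+mD}\,\mathbb Q(\tau)\ge\tfrac12\varepsilon q^m\,\mathbb Q(\tau).\tag{13}$$

*Assigning debts.* Condition on $S,S'$, on all main and side edges, and on $c_1,\dots,c_m$. Let $H$ be the space-time union of all trajectories that remain possible, each stopped at its time $|\tau|$. There are at most $2sKD^m$ of them. Since $m\log\Lambda=o(u)$, we have $v(H)\le nd^{-(1-\eta/4)u}$.

Let $W$ be the set of times at which a side step can begin. Then
$$|W|\le(m+1)(K+mD)=O(\Lambda^{1-\eta/3}).$$
Vertices of $H$ have out-degree at most two at times in $W$, and at most one at other times. By Lemma 6, we can apply Lemma 7 to $H$ with
$$\sigma(x,t)=\frac{1+2\eta}u+\mathbf1_{t\in W}\frac{\log^2\Lambda}{u}.$$
These weights depend only on time. Over any $L$ consecutive times, they sum to at most
$$(1+2\eta)(1-5\eta)+o(1)\le1-2\eta.\tag{14}$$

*Most side steps have small debt.* Suppose a walker has just started, or has just taken a side edge other than its last. It now follows main edges until it takes one of $K$, respectively $D$, equally likely side exits. All these exits belong to $H$.

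Sum Lemma 7(a) along this main path. The debts of the main edges telescope, so by (14) the exits have total debt at most $2$. Thus at most $2/\eta$ of them have debt above $\eta$.

Let $\mathcal G$ be the event that all side edges used by both walkers have debt at most $\eta$. A union bound gives
$$\mathbb Q(\mathcal G^c)\le\frac4{\eta K}+\frac{4m}{\eta D}\le\frac12.$$

*Few of these trajectories merge.* On $\mathcal G$, Lemma 7(a) and (14) show that every edge after time $\tau_0$ is $\eta$-light. Fix $\tau_0$ and an endpoint $(y,t)$. By Lemma 7(b), the part after time $\tau_0$ has at most $\eta^{-1}e^{m/\eta}$ choices. The earlier part has at most $d^K$ choices.

A trajectory determines its starting point and waiting times, so it has conditional probability $1/(sKD^m)$. Summing over $\tau_0$, the position $X_t$ of either walker satisfies
$$\mathbb Q(\mathcal G,\ |\tau|=t,\ X_t=y)\le\frac{d^Ke^{m/\eta}}{\eta\,sD^m}.$$
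This bound and $\mathbb Q(\mathcal G)\ge1/2$ remain true after averaging over the conditioning.

Choose $t$ with $\mathbb Q(\mathcal G,|\tau|=t)\ge1/(2\Lambda^2)$. Let $\nu,\nu'$ be the laws of the two endpoints given this event. Their entries are at most
$$O(\Lambda^2)\,(e^{1/\eta}/D)^m\,d^u/n\le d^{u-g}/n.$$
By (13), $\mu_t$ and $\mu'_t$ dominate these laws with coefficient $\varepsilon q^m/(4\Lambda^2)$. This is at least $w$, because $\varepsilon\ge1/(2\Lambda^2)$ and $q\ge1-e^{-\varepsilon L}$. ∎

### Step 3: Coupling the two walks

Suppose $N(\mu)=N(\mu')=1$. Then $\min(\mu,2z_0)$ has mass at least $1-2^{-\gamma}\ge\gamma/2$. Its normalization has depth at most $\min(\log_dn,\,O(R\Delta^2))\le u_0$. The same holds for $\mu'$.

Apply Lemma 9 successively to these components, at the depths $u_i=u_0-ig$, for as long as $u_i\ge u_*$. Since $g\le u_*$ and $\psi$ is decreasing,
$$\sum_im\,\psi((1-6\eta)\varepsilon u_i)\le\frac mg\int_0^{u_0}\psi((1-6\eta)\varepsilon u)\,du\le\frac{B}{(1-2\eta)(1-6\eta)}.$$
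There are $O(u_0/g)$ applications, so by (2) the factors $\Lambda^{-5}$ multiply to $e^{-o(B)}$.

At a common time we now have components $\nu,\nu'$ of depth at most $u_*$. Expansion gives
$$\|\nu P^k-\nu J\|_1\le C\beta^kd^{u_*/2}\le\tfrac12$$
for some $k=O(u_*)$, and likewise for $\nu'$. So $\nu P^k$ and $\nu'P^k$ share mass at least $1/2$. By (1), a product of $k$ admissible matrices dominates $R^{-k}P^k$. The cost is $k\log R=O(\Lambda/\log^2\Lambda)=o(B)$.

Altogether, within $R^4$ steps the two original laws have a common component of mass
$$w_*=e^{-(1+O(\eta))B}=o(1),$$
where $w_*$ does not depend on the laws or the matrices. Remove this component and normalize the remainders. Each remainder is at most twice the corresponding law, so Lemma 8 bounds its value of $N$ by $2^{1+\gamma}e$. After $O(R^7)$ further steps, both remainders again have $N=1$. Each round of $t_r=O(R^7)$ steps therefore multiplies the uncoupled mass by $1-w_*$.

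Finally, every probability vector has $N\le n^\gamma$. By Lemma 8, it reaches $N=1$ within $3R^3\log n+O(R^7)$ steps. Enlarging $t_r$ to cover the second term, we obtain
$$\delta(A_1\cdots A_t)\le\exp\!\Big(-w_*\Big(\frac{t-3R^3\log n}{t_r}-2\Big)\Big).$$
Since $t_r=e^{o(B)}$ and $e^{2w_*}\le2$, the theorem follows. ∎

## D Proof of Theorem 3

Theorem 2, applied with a smaller $\eta$, gives the upper bound in (3). For the lower bound, Lemma 4 lets us apply Theorem 1 with any fixed $b\in(1,d)$, with $\theta$ concentrated on a single power. Since $B_b\ge(\log b/\log d)B$, taking $b$ close to $d$ suffices.

**Item 1.** Mixing times are nondecreasing in $\Delta$, so for the upper bound we may assume $R\ge R_0$. For constant $R$, (2) shows that $B$ is bounded. Hence (3) gives $T^*=O(\log n)$. Inequality (6) gives $T\ge\frac1{12}\log_dn$.

**Item 2.** Here $\Lambda=R$, $\varepsilon\sim(d-1)/R$ and $\varepsilon\log_bn\to\infty$. Therefore
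$$B_b\sim\frac{\pi^2\log b}{6(d-1)}\cdot\frac R\Delta.$$
The assumptions also give $\log(3R^3\log n)=o(B)$.

**Item 3.** If $a\le1$, then (2) gives $B=O(\log n/\log\log n)$, so $T^*=n^{o(1)}$. If $1<a<2$, then $\Lambda=\log n$ and $\varepsilon\log_bn\to0$. Using $\psi(x)=\log(1/x)+O(x)$,
$$B_b=\frac{\log n}{\log\log n}\big((a-1)\log\log n+O(1)\big)=(a-1+o(1))\log n.$$

Both evaluations of $B_b$ hold for every fixed $b>1$. Theorem 1 with $b=\beta^{-2}$ therefore gives the statements about general expanders. ∎
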